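# Asymptotic Theory for the Fully Iterated Cross-validated TMLE: Root-n Consistency without Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cross-validated targeted maximum likelihood estimator (CV-TMLE) repeats a fluctuation step on the validation samples until convergence, but its asymptotic theory assumes a bounded number of steps. We study the estimator without this assumption, allowing an inconsistent initial estimator. For smooth fluctuations that act on the fitted values of each observation, no number of steps can overfit the validation samples. The estimator is asymptotically linear, up to its usual remainder, when a ratio $\rho$ of model-based to actual information lies between 0 and 2.

The constant 2 is sharp. Above it the iteration can amplify sampling noise until the final fit is random in the limit, and we derive the resulting limit laws. This happens for the hazard-based TMLE in a two-period randomized trial with no treatment effect and no censoring. There the estimator is root-$n$ consistent but not asymptotically linear along any subsequence. Generically its Wald statistic has no limit distribution, and the size of the Wald test oscillates about the nominal level, periodically in $\log n$.

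## 1 Introduction.

Covariate adjustment in a randomized trial is attractive because it should be safe. A poor outcome regression may cost precision, but it should not invalidate the confidence interval. Zheng and van der Laan (2010) proved a strong form of this for the CV-TMLE. When the treatment mechanism is known, the initial estimator may be arbitrarily adaptive and may converge to the wrong function.

Their estimator is defined by iterating until convergence. Their Theorem 5, however, assumes that a bounded number of steps solves the efficient influence curve equation up to $o_P(n^{-1/2})$. Levy (2018) retains a finite number of steps. So does van der Laan (2017), who remarks that the fully iterated estimator is harder to analyze. Hou et al. (2026) warn that infinitely many steps may take the fit out of a Donsker class. The theory of van der Laan and Rubin (2006) allows any number of steps, but imposes Donsker and convergence conditions on the final fit. Li and Gan (2025) prove convergence of the algorithm as an optimization scheme, which does not determine its sampling distribution.

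We ask whether the guarantee for randomized trials survives when the iteration is run to the end. The two conditions on the final fit turn out to behave differently. The entropy condition holds automatically, so the root-$n$ rate survives. Convergence of the final fit to a deterministic limit can fail, and normality fails with it. The Wald statistic then has approximately the law of

$$\gamma(\sigma\zeta/\sqrt n)\,\zeta+\sqrt{1-\gamma(\sigma\zeta/\sqrt n)^2}\;\zeta',$$

where $\zeta,\zeta'$ are independent standard normals and $\gamma$ satisfies $\gamma((1-\rho)t)=\gamma(t)$. The cause is the targeting step itself. In contrast to the nonregular cross-fitting problems of Fava (2026), the initial estimator may even be a fixed function.

Some of our tools come from dynamics. The escape from an unstable fixed point is described by Poincaré's linearization, as in the fluid limits with random initial conditions of Baker et al. (2018). The threshold 2 and the subsequent return to stability have analogues in gradient descent (Lewkowycz et al., 2020; Damian et al., 2023). Our entropy bound compares each step with a flow, which for a scalar parameter is the universal least favorable submodel of van der Laan and Gruber (2016).

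Section 2 defines the estimator. Section 3 gives the general theorems, and section 4 applies them to survival in a randomized trial. Section 5 concludes. The lemmas are proved in the Appendix.

## 2 The iterative CV-TMLE as a sequence of maps.

We observe $n$ i.i.d. copies of $O=(W,X)\sim P_0$, where $W$ is arbitrary and $X$ lies in a compact set $\mathcal X\subset\mathbb R^p$. The relevant part of $P_0$ is a function $Q_0(W)\in\mathbb R^m$, such as a vector of hazards on the logit scale. The target is $\psi_0=\Psi(Q_0)\in\mathbb R^d$, where $\Psi(Q)=E_0f(Q(W))$.

The loss is $\ell(Q(W),X)$, and the fluctuation of $Q$ is $F_\epsilon\circ Q$, where

$$F_\epsilon(q)=q+h(q)\epsilon,\qquad \epsilon\in\mathbb R^d .$$

Put $D=-h^\top\nabla_q\ell$ and $U=D+f$. In applications $h$ is chosen so that $D^*(Q)=U(Q(W),X)-\Psi(Q)$ is the efficient influence curve.

Split the sample, independently of the data, into a fixed number of folds. Let $\hat Q_v$ be the initial estimator trained without fold $v$, and let $v(i)$ be the fold of observation $i$. Each step of the CV-TMLE selects one $\epsilon$ by minimizing the pooled validation loss. After $k$ steps the fits are therefore $\phi_n^k\circ\hat Q_v$, with *the same map* $\phi_n^k$ in every fold. We analyze this map.

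Let $Q_1$ denote the limit of the initial estimator, which need not be $Q_0$. Let $\nu_0$ be the law of $(Q_1(W),X)$, and define

$$\nu_n=\frac1n\sum_{i=1}^n\delta_{(\hat Q_{v(i)}(W_i),X_i)},\qquad \mathbb G_n=\frac1{\sqrt n}\sum_{i=1}^n\{\delta_{(Q_1(W_i),X_i)}-\nu_0\}.$$

Let $\bar\nu_n$ be obtained from $\nu_n$ by replacing each summand with its expectation given its training sample.

For a function $H(q,x)$ write $H_\phi(q,x)=H(\phi(q),x)$. For a measure $\nu$ set

$$L_\nu(\phi)=\nu\ell_\phi,\qquad S_\nu(\phi)=\nu D_\phi,$$
$$I_\nu(\phi)=-\partial_\epsilon S_\nu(F_\epsilon\circ\phi)\big|_{\epsilon=0},\qquad J_\nu(\phi,\epsilon)=\partial^2_\epsilon L_\nu(F_\epsilon\circ\phi),$$

and $J_\nu(\phi)=J_\nu(\phi,0)$. We call $\phi$ a *root* if $S_\nu(\phi)=0$. One targeting step is

$$T_\nu\phi=F_{\epsilon}\circ\phi,\qquad \epsilon=\arg\min_e L_\nu(F_e\circ\phi).$$

The subscript $\nu_0$ is abbreviated to $0$. With $\iota$ the identity map, the $k$-step CV-TMLE $\psi_n^k$, its score $S_n^k$ and its remainder $R_n^k$ are given by

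$$\phi_n^k=T_{\nu_n}^k\iota,\qquad \psi_n^k=\nu_nf_{\phi_n^k},\qquad S_n^k=S_{\nu_n}(\phi_n^k),\qquad R_n^k=\bar\nu_nU_{\phi_n^k}-\psi_0 .$$

For folds of equal size this is the estimator in section 2.1 of Zheng and van der Laan (2010). The index $k=\infty$ denotes the limit in $k$.

**Definition 1.** A data-dependent index $k_n\in\{0,1,\dots,\infty\}$ is *valid* if $S_n^{k_n}=o_P(n^{-1/2})$.

This is condition (30) of that paper, without the bound on $k_n$.

## 3 Asymptotics for an unbounded number of steps.

Fix a cube $K=[-B,B]^m$, a closed cube $K'\supset\mathcal X$, and an integer $r>(m+p)/2+1$. Maps $\phi$ are normed in $\mathbb B=C^r(K;\mathbb R^m)$. Measures are normed in the dual $\mathbb H$ of the Sobolev space $H^r(K\times K')$, so that

$$|\nu H|\le C\|\nu\|\,\|H\|_{C^r}.\tag{1}$$

For smooth $H$, the function $(\nu,\phi)\mapsto\nu H_\phi$ is smooth on $\mathbb H\times\mathbb B$, because composition on the left with a smooth function is a smooth operation on $C^r$. Let $\mathcal G$ be the closure in $\mathbb B$ of the finite compositions of the maps $F_\epsilon$, and let $\Lambda=L_0(\iota)$. We assume the following throughout.

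*A1:* The functions $f,h,\ell$ are infinitely differentiable. The function $h$ and each of its derivatives are bounded. Each $q$-derivative of $\ell$ of order at least one is bounded on $\mathbb R^m\times\mathcal X$. For $x\in\mathcal X$, $\ell(\cdot,x)$ is convex and nonnegative.

*A2:* The functions $\hat Q_v$ and $Q_1$ take values in $K$, and $\delta_n=\max_v\|\hat Q_v-Q_1\|_{L^2(P_0)}=o_P(1)$.

*A3:* There is $c_0>0$ such that, whenever $\phi\in\mathcal G$ and both $L_0(\phi)$ and $L_0(F_\epsilon\circ\phi)$ are at most $\Lambda+1$, all singular values of $I_0(\phi)$ and $J_0(\phi,\epsilon)$ are at least $c_0$.

Define $\Gamma_\nu=\mathrm{Id}-I_\nu J_\nu^{-1}$. For $d=1$ we write

$$\rho(\phi)=I_0(\phi)/J_0(\phi),\qquad\text{so that }\Gamma_0=1-\rho .$$

**Lemma 1.** *We have $\|\bar\nu_n-\nu_0\|\le C\delta_n$ and $\|\sqrt n(\nu_n-\bar\nu_n)-\mathbb G_n\|=o_P(1)$. Moreover, $\mathbb G_n$ converges in distribution in $\mathbb H$ to a centered Gaussian element $\mathbb G$.*

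Given $\eta>0$, call $(\nu,\phi)$ *admissible* if $\nu$ is a probability measure on $K\times\mathcal X$ and

$$\|\nu-\nu_0\|\le\eta,\qquad\phi\in\mathcal G,\qquad\|\phi-\iota\|\le1,\qquad L_\nu(\phi)\le\Lambda+\tfrac12 .$$

**Lemma 2.** *There are $\eta>0$ and $M<\infty$ with the following property. For every admissible pair, the iterates $\phi^k=T_\nu^k\phi$ are uniquely defined, satisfy $\|\phi^k\|\le M$, and converge in $\mathbb B$ to a root $T_\nu^\infty\phi$. The steps $\epsilon^k$ and scores $S^k=S_\nu(\phi^k)$ satisfy, with uniform constants,*

$$|\epsilon^k|\asymp|S^k|,\qquad\|\phi^{k+1}-\phi^k\|\le C|S^k|,\qquad S^{k+1}=\Gamma_\nu(\phi^k)S^k+O(|S^k|^2).\tag{2}$$

The bound $M$ is the main point of this lemma. The descent of the loss controls only $\sum|\epsilon^k|^2$, whereas a direct use of the chain rule would require $\sum|\epsilon^k|$.

**Theorem 1.** *With probability tending to one, $\phi_n^k$ is defined and $\|\phi_n^k\|\le M$ for all $k\le\infty$, and $S_n^\infty=0$. Uniformly in $k\le\infty$,*

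$$\psi_n^k-\psi_0=n^{-1/2}\,\mathbb G_nU_{\phi_n^k}-S_n^k+R_n^k+o_P(n^{-1/2}).\tag{3}$$

*In particular, $\psi_n^{k_n}-\psi_0=R_n^{k_n}+O_P(n^{-1/2})$ for every valid $k_n$.*

**Proof of Theorem 1:** By Lemma 1, $(\nu_n,\iota)$ is admissible with probability tending to one, so Lemma 2 gives the first assertion. By definition,

$$\psi_n^k-\psi_0=(\nu_n-\bar\nu_n)U_{\phi_n^k}-S_n^k+R_n^k .$$

The functions $U_\phi$ with $\|\phi\|\le M$ are bounded in $C^r$. The remaining assertions follow from (1) and Lemma 1. □

Call a root $\phi$ of $S_0$ *stable* if $\Gamma_0(\phi)$ has spectral radius less than one. For $d=1$ this means $0<\rho(\phi)<2$.

**Lemma 3.** *Let a deterministic sequence of admissible pairs $(\nu_n,\phi_n)$ converge to an admissible pair $(\nu_0,\phi)$, and suppose $\phi_*=T_0^\infty\phi$ is stable. If $S_{\nu_n}(T_{\nu_n}^{k_n}\phi_n)\to0$, then $T_{\nu_n}^{k_n}\phi_n\to\phi_*$. Moreover, there are $C<\infty$ and $\theta<1$, not depending on the sequence, such that for large $n$ we have $|S_{\nu_n}(T_{\nu_n}^k\phi_n)|\le C\theta^k$ for all $k$.*

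**Theorem 2.** *Suppose $\phi_*=T_0^\infty\iota$ is stable. Then $O(\log n)$ steps give a valid index, and every valid index satisfies*

$$\psi_n^{k_n}-\psi_0=(P_n-P_0)D^*(\phi_*\circ Q_1)+R_n^{k_n}+o_P(n^{-1/2}).$$

**Proof of Theorem 2:** Apply Lemma 3 along subsequences on which $\nu_n\to\nu_0$ and $S_n^{k_n}\to0$ almost surely. It gives $\phi_n^{k_n}\to\phi_*$ in probability. It also gives $|S_n^k|\le C\theta^k$ for all $k$, with probability tending to one. By (1), $\mathbb G_n(U_{\phi_n^{k_n}}-U_{\phi_*})=o_P(1)$, and (3) completes the proof. □

### 3.1 Asymptotics when the initial fit is an unstable root

Let $d=1$, and consider the following condition.

*A4:* We have $S_0(\iota)=0$, $\rho(\iota)>2$ and $\sigma^2=\nu_0D^2>0$. In addition, $\bar\nu_nD=o_P(n^{-1/2})$ and $\delta_n=o_P(1/\log n)$.

The population iteration now stays at $\iota$. The sample iteration starts with a score of order $n^{-1/2}$, which each early step multiplies by about

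$$\mu=1-\rho(\iota)<-1 .$$

The next lemma describes where it ends.

**Lemma 4.** *Under A4, the limit $\Upsilon(t)=\lim_{j}T_0^jF_{-\mu^{-j}t/I_0(\iota)}$ exists for small $|t|$. It extends to $\mathbb R$ so that*

$$T_0\Upsilon(t)=\Upsilon(\mu t),\qquad \Upsilon(t)=\iota-th/I_0(\iota)+O(t^2)\quad(t\to0).$$

*The endpoint $\Phi(t)=T_0^\infty\Upsilon(t)$ exists and satisfies $\Phi(\mu t)=\Phi(t)$.*

*Suppose $t\neq0$ and $\Phi(t)$ is stable. Then $\Phi$ is continuous at $t$. Furthermore, $T_{\nu_n}^{k_n}\iota\to\Phi(t)$ for any deterministic probability measures $\nu_n$ on $K\times\mathcal X$, indices $k_n\le\infty$ and integers $i_n\to\infty$ such that*

$$i_n\|\nu_n-\nu_0\|\to0,\qquad\mu^{i_n}S_{\nu_n}(\iota)\to t,\qquad S_{\nu_n}(T_{\nu_n}^{k_n}\iota)/S_{\nu_n}(\iota)\to0 .$$

Under $\nu_0$, let $\omega(t)$ be the standard deviation of $U_{\Phi(t)}$, and let $\gamma(t)$ be its correlation with $D$.

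*A5:* For Lebesgue-almost every $t$, $\Phi(t)$ is stable and $\omega(t)>0$.

Let $\hat\sigma_n^2$ be the variance of $U_{\phi_n^{k_n}}$ under $\nu_n$, and let $Z_n=\sqrt n(\psi_n^{k_n}-\psi_0)/\hat\sigma_n$ be the Wald statistic. For independent standard normals $\zeta,\zeta'$ and $c>0$, put

$$Z(c)=\gamma(c\zeta)\zeta+\sqrt{1-\gamma(c\zeta)^2}\,\zeta' .$$

**Theorem 3.** *Assume A4 and A5. Let $k_n$ be valid, with $R_n^{k_n}=o_P(n^{-1/2})$. Consider any subsequence along which $\mu^{2j_n}\sigma/\sqrt n\to c\in(0,\infty)$ for some integers $j_n$. Along it,*

$$\big(\sqrt n(\psi_n^{k_n}-\psi_0),\,Z_n\big)\Rightarrow\big(\omega(c\zeta)Z(c),\,Z(c)\big).$$

Every subsequence has a further subsequence of this kind, and every $c$ occurs. The limit is unchanged when $c$ is multiplied by $\mu^2$. The law of $Z_n$ is thus asymptotically periodic in $\log n$.

**Proof of Theorem 3:** By Lemma 1 and A4,

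$$\big(\mathbb G_n,\ \sqrt nS_n^0,\ \sqrt nS_n^{k_n},\ (\nu_n-\nu_0)\log n\big)\Rightarrow(\mathbb G,\sigma\zeta,0,0),\qquad\zeta=\mathbb GD/\sigma .$$

Take a Skorokhod representation, carrying $k_n$ along by its conditional law. Almost surely, Lemma 4 applies with $i_n=2j_n=O(\log n)$ and $t=c\zeta$. Hence $\phi_n^{k_n}\to\Phi(c\zeta)$. By (1) and (3),

$$\big(\sqrt n(\psi_n^{k_n}-\psi_0),\hat\sigma_n\big)\Rightarrow\big(\mathbb GU_{\Phi(c\zeta)},\,\omega(c\zeta)\big).\tag{4}$$

The Gaussian element $\mathbb G-\zeta E(\zeta\mathbb G)$ is independent of $\zeta$. Given $\zeta$, the first coordinate of the limit is therefore normal with mean $\omega\gamma\zeta$ and variance $\omega^2(1-\gamma^2)$, where $\omega$ and $\gamma$ are evaluated at $c\zeta$. □

**Corollary 1.** *Under the conditions of Theorem 3:*

*(a) If $t\mapsto U_{\Phi(t)}-\nu_0U_{\Phi(t)}\in L^2(\nu_0)$ is not a.e. constant, then $\psi_n^{k_n}$ is not asymptotically linear along any subsequence.*

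*(b) If $\omega$ is not a.e. constant, then $\sqrt n(\psi_n^{k_n}-\psi_0)$ does not converge to a normal law.*

*(c) If $\gamma(t)^2+\gamma(-t)^2$ is not a.e. constant, then $Z_n$ has no limit law. If also $\operatorname{ess\,sup}|\gamma|<1$, then for all $z>0$ outside a set with no finite accumulation point,*

$$\liminf_nP(|Z_n|>z)<P(|\zeta|>z)<\limsup_nP(|Z_n|>z).\tag{5}$$

*(d) For all $z>0$, $\limsup_nP(|Z_n|>z)\le e^{-z^2/2}$.*

**Proof of Corollary 1:** (a) Suppose the estimator is asymptotically linear along a subsequence, with mean-zero influence curve $IC\in L^2(P_0)$. Adjoin $\sqrt nP_nIC$ to the vector in the preceding proof, and call its jointly Gaussian limit $G$. Then (4) gives $\mathbb GU_{\Phi(c\zeta)}=G$ almost surely, for some $c$.

The conditional mean and variance of the difference given $\zeta$ must vanish. Thus, for almost every $t$, the centered function $U_{\Phi(t)}-\nu_0U_{\Phi(t)}-IC$ is both orthogonal and proportional to $D$ in $L^2(P_0)$. It is therefore zero, contrary to the hypothesis.

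(b) Let $\log c$ be uniform on $[0,2\log|\mu|]$, independently of $(\zeta,\zeta')$. Since $\Phi(\mu t)=\Phi(t)$ and $\mu<0$, the conditional law of $\Phi(c\zeta)$ given $(\zeta,\zeta')$ is always the law of $\Phi(c)$. Hence $\Phi(c\zeta)$ is independent of $(\zeta,\zeta')$, and

$$\text{for this random }c,\ Z(c)\text{ is standard normal and independent of }\omega(c\zeta).\tag{6}$$

A limit law of $\sqrt n(\psi_n^{k_n}-\psi_0)$ would be the law of $\omega(c\zeta)Z(c)$ for each fixed $c$, and so also for the random $c$. By (6), its kurtosis would be $3E\omega^4/(E\omega^2)^2>3$.

(c) By (6), the only possible limit of $Z_n$ is standard normal. With $\bar\gamma(u)=\{\gamma(e^u)^2+\gamma(-e^u)^2\}/2$, we have

$$EZ(e^u)^2-1=E\{(\zeta^2-1)\,\bar\gamma(u+\log|\zeta|)\}.$$

Both sides are periodic in $u$. Their Fourier coefficient at frequency $w$ is that of $\bar\gamma$ multiplied by

$$E\{(\zeta^2-1)|\zeta|^{iw}\}=iw\,2^{iw/2}\,\Gamma\big(\tfrac{1+iw}2\big)/\sqrt\pi .$$

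The gamma function has no zeros, so this factor is nonzero for $w\ne0$. Hence $EZ(c_1)^2\neq1$ for some $c_1$, and $Z_n$ has no limit law.

If $\operatorname{ess\,sup}|\gamma|<1$, each $Z(c)$ is a mixture of normals with variances bounded below, so its density extends to an entire function. Then $P(|Z(c_1)|>z)-P(|\zeta|>z)$ extends to an entire function of $z$ that is not identically zero. Take $z$ outside its zero set.

The function $c\mapsto P(|Z(c)|>z)$ is continuous, since $\gamma$ is a.e. continuous. By (6) its average over a period is $P(|\zeta|>z)$, and at $c_1$ it differs from this average. It therefore takes values on both sides, which proves (5).

(d) This follows from $Z(c)^2\le\zeta^2+\zeta'^2$. □

### 3.2 Remarks about the conditions

No condition restricts the complexity of the initial estimator. The structural restriction is that the clever covariate $h$ depends on the current fit only through its value at the same $W$. Bounded fitted values of a treatment or censoring mechanism can be appended to $q$ as coordinates that $F_\epsilon$ leaves fixed. Then $R_n^k$ is the usual remainder and needs its usual separate analysis.

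By (2), a population iteration can converge to a root with $\rho>2$ only by reaching it in finitely many steps. Condition A4 treats the case of zero steps. We do not derive the limit law for later arrival, or for $\rho=2$, although Theorem 1 covers both.

To verify A5 one must exclude endpoints with $\rho=2$. For a smooth functional $H$ on $\mathbb B$, let $\dot H$ and $H'$ be its derivatives at $\phi$ in the directions $h\circ\phi$ and $((\nabla h)h)\circ\phi$, respectively. Put

$$\Omega=I_0-2J_0,\qquad\kappa=\Omega'+\dot\Omega\,S_0'/I_0 .$$

**Lemma 5.** *Let $d=1$ and let $(\nu_0,\phi)$ be admissible. Suppose no $T_0^k\phi$ with $k<\infty$ is a root. Then at $T_0^\infty\phi$ either $\rho<2$, or $\rho=2$ and $\kappa\le0$.*

## 4 Application to survival in a randomized trial.

Let $A$ be a binary treatment independent of $W$, and write $\xi_a=2a-1$. For periods $j=1,\dots,\tau$, let $N_j$ indicate survival through period $j$, with $N_0=1$. Let $C_j$ indicate remaining uncensored through period $j$. Censoring is independent of $(W,N)$ given $A$, and $g_{aj}=P_0(A=a,C_j=1)>0$ is known.

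We observe $W$ and $X=(A,(C_j,C_jN_j)_{j\le\tau})$. We assume that

$$p_{aj}(W)=P_0(N_j=1\mid N_{j-1}=1,A=a,W)$$

is bounded away from 0 and 1. The target is the difference between the arms in survival through period $\tau$.

Let $u_{aj}=\operatorname{expit}q_{aj}$ be the fitted value of $p_{aj}$. We use the logistic hazard fluctuation (Moore and van der Laan, 2009; Cai and van der Laan, 2020), with one clever covariate for the difference:

$$f=\sum_a\xi_a\prod_ju_{aj},\qquad h_{aj}=\frac{\xi_a}{g_{aj}}\prod_{i>j}u_{ai},$$
$$\ell=\sum_{a,j}1(A=a)\,C_jN_{j-1}\{\log(1+e^{q_{aj}})-N_jq_{aj}\}.$$

The loss is a polynomial in $X$, and A1 holds. A telescoping sum gives

$$E_0\{D(q,X)\mid W\}=\sum_{a,j}\xi_a\Big(\prod_{i<j}p_{ai}\Big)(p_{aj}-u_{aj})\prod_{i>j}u_{ai}=f(Q_0(W))-f(q).\tag{7}$$

Hence $R_n^k=0$ and $S_0(\phi)=\psi_0-\nu_0f_\phi$. Let $w_{aj}=g_{aj}h_{aj}^2u_{aj}(1-u_{aj})$. With all fitted values taken at $\phi(Q_1(W))$,

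$$I_0(\phi)=\sum_{a,j}E_0\Big[w_{aj}\prod_{i<j}u_{ai}\Big],\qquad J_0(\phi)=\sum_{a,j}E_0\Big[w_{aj}\prod_{i<j}p_{ai}\Big].\tag{8}$$

Thus $\rho$ is the factor by which the fit overstates the weighted number at risk.

Condition A3 also holds. Since $\log(1+e^q)-pq\ge\min(p,1-p)|q|$, a bound on $L_0$ bounds the $L^1$ norms of the fitted logits. With probability at least $1/2$ these logits then lie in a fixed compact set. The terms with $j=\tau$, for which $|h_{a\tau}|\ge1$, give the lower bounds on $I_0(\phi)$ and $J_0(\phi,\epsilon)$.

By Theorem 1, *the fully iterated CV-TMLE is root-$n$ consistent in this model under A2 alone.*

### 4.1 Two periods and no treatment effect

Let $\tau=2$ and $P_0(A=1)=1/2$. Suppose there is no censoring and no treatment effect, so that $p_{aj}=p_j(W)$. Let the initial estimator ignore treatment, giving the same fit in both arms. Denote its limiting logits by $(\alpha(W),\beta(W))$, and put $s=\operatorname{expit}\alpha\cdot\operatorname{expit}\beta$ and $Y=N_2$.

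For a general fit, write $(\alpha_a,\beta_a)$ for the logits in arm $a$, and $s_a=u_{a1}u_{a2}$. Direct calculation gives

$$D=2\xi_A(Y-s_A),\qquad U=2\xi_A\{Y-(s_1+s_0)/2\}.\tag{9}$$

**Theorem 4.** *In this setting assume A2, and let $k_n$ be any valid index.*

*(i) If $\rho(\iota)<2$, then $\psi_n^{k_n}$ is asymptotically linear with influence curve $2\xi_A(Y-s(W))$.*

*(ii) For every $(\bar\alpha,\bar\beta)\in[-B,B]^2$ and $\bar p\in(0,1)$ there is $\delta>0$ with the following property. Suppose that:*

1. *the support of $(\alpha(W),\beta(W))$ has nonempty interior and lies within distance $\delta$ of $(\bar\alpha,\bar\beta)$;*
2. *$|E_0p_1(W)-\bar p|\le\delta$;*
3. *$\rho(\iota)>2$ and $\delta_n=o_P(1/\log n)$.*

*Then Theorem 3 applies, and $\psi_n^{k_n}$ is not asymptotically linear along any subsequence.*

*(iii) In (ii), fix the law of $W$ and the functions $\alpha,\beta,p_1$. For every $p_2$ outside a closed nowhere dense subset of $L^\infty$, the estimator is not asymptotically normal, $Z_n$ has no limit law, and (5) holds for all $z>0$ outside a set with no finite accumulation point.*

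The proof uses two lemmas, both under the hypotheses of (ii). Let $m_t(W)$ be the value of $(s_1+s_0)/2$ at the fit $\Phi(t)\circ Q_1$.

**Lemma 6.** *The maps $\Upsilon(t)$ and $\Phi(t)$ do not depend on $p_2$, and $m_{-t}=m_t$. If $\delta$ is small enough, $\Upsilon$ is real analytic and $\Phi(t)$ is stable on a symmetric set $\mathcal T\not\ni0$ with countable complement.*

**Lemma 7.** *On $\mathcal T$, the map $t\mapsto m_t\in L^2(P_0)$ takes each value at most countably many times. Moreover, $\inf_{t\in\mathcal T}E_0(s-m_t)>0$.*

**Proof of Theorem 4:** By (7), $S_0(\iota)=0$ and $\bar\nu_nD=0$. By (8), $\rho>0$. Part (i) follows from Theorem 2.

In (ii), $\operatorname{Var}(Y\mid W)$ is at least some $v>0$, so $\sigma$ and $\omega(t)$ are positive by (9). Thus A4 holds, and Lemma 6 gives A5. The functions $U_{\Phi(t)}=2\xi_A(Y-m_t)$ are centered, and by Lemma 7 they are not a.e. constant in $t$. Corollary 1(a) proves (ii).

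For (iii) we first bound $\gamma$. Since $E_0(Y-m_t)^2\le1$,

$$1-\gamma(t)^2\ge\min_bE_0\{b(Y-s)+s-m_t\}^2 .$$

The expectation is at least $b^2v$. It is also at least $(\|s-m_t\|_2-|b|)_+^2$. Lemma 7 therefore gives $\sup_{\mathcal T}|\gamma|<1$.

Next choose $t_1,t_2\in\mathcal T$ with $m_{t_1}\ne m_{t_2}$. By Lemma 6, the following are affine functions of $p_2$:

$$a_i=E_0(Y-m_{t_i})^2=E_0\{p_1p_2(1-2m_{t_i})+m_{t_i}^2\},$$
$$b_i=E_0(Y-m_{t_i})(Y-s)=E_0\{p_1p_2(1-m_{t_i}-s)+m_{t_i}s\}.$$

By formula (14) in the Appendix, $m_{t_i}$ and $s$ are analytic functions of $(\alpha,\beta)\in\mathbb R^2$ that tend to zero as $\alpha\to-\infty$. By condition 1, an almost sure linear relation among them and the constant function holds on all of $\mathbb R^2$. It follows that $a_i$ and $b_i$ are nonconstant, and that $a_1$ and $a_2$ are not proportional.

Regard these four functions as polynomials in finitely many linearly independent functionals of $p_2$. The irreducible factor $a_1$ occurs to an even power in $b_1^2a_2$ and to an odd power in $b_2^2a_1$. Hence

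$$(a_1-a_2)(b_1^2a_2-b_2^2a_1)$$

is a nonzero polynomial, and its zero set is closed and nowhere dense.

Now $\omega(t_i)^2=4a_i$ and $\gamma(t_i)^2=4b_i^2/(a_i\sigma^2)$. Outside the zero set, therefore, $\omega(t_1)\ne\omega(t_2)$ and $\gamma(t_1)^2\ne\gamma(t_2)^2$. Both functions are even, and they are continuous at $t_1$ and $t_2$ by Lemma 4. Parts (b) and (c) of Corollary 1 complete the proof. □

### 4.2 Discussion of the conditions of Theorem 4.

For a constant fit with $y=\operatorname{expit}\beta$, formula (8) becomes

$$\rho(\iota)=\frac{s(1-s)}{s(y-s)+y(1-y)E_0p_1}.$$

Fitted conditional survival probabilities of $0.9$ and $0.5$, with true first-period survival $0.25$, give $\rho\approx2.9$. Part (ii) applies to small covariate-dependent perturbations of this fit. The failure thus needs a substantially miscalibrated initial estimator, such as a prognostic model taken from a healthier population. The guarantee for randomized trials is meant to cover such fits. The requirement that the initial fit be a root holds automatically for a treatment-blind fit under the null hypothesis, which is where the size of a test is computed.

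For fixed $k$, (2) gives $S_n^k=(1-\rho)^kS_n^0+o_P(n^{-1/2})$, with $\rho=\rho(\iota)$. A bounded index is therefore valid only when $\rho=1$, so even part (i) goes beyond the bounded-step theory. By (3), stopping at a fixed $k$ multiplies the asymptotic variance $\sigma^2$ by $\{1-(1-\rho)^k\}^2$, while $\hat\sigma_n$ still tends to $\sigma$.

The smallness of $\delta$ is used only to verify A5. We have not computed the amplitude of the oscillation in (5), and it may be small. Corollary 1(d) bounds the limiting size of the nominal 5% test by $0.147$.

## 5 Concluding remarks.

Sample splitting continues to control overfitting when the validation samples are reused without limit. Asymptotic normality requires in addition that the final fit settle, and this depends on the stability of the targeting step.

In the setting of Theorem 4, the instability can be detected by computing $I_{\nu_n}/J_{\nu_n}$ at the *initial* fit. The same ratio at the final fit is below 2 with probability tending to one, so it gives no warning.

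The instability can also be avoided there by solving the efficient influence curve equation along the first submodel, in the manner of Chaffee and van der Laan (2011). Since $I_0(\iota)>0$, this equation has a solution $\epsilon=O_P(n^{-1/2})$. The argument for (3) then gives asymptotic linearity whatever the value of $\rho$.

## 6 Appendix

**Proof of Lemma 1:** By the Sobolev embedding $H^r\subset C^1$, the map $z\mapsto\delta_z$ is bounded and Lipschitz from $K\times K'$ into the separable Hilbert space $\mathbb H$. This gives the first bound. The Hilbert space central limit theorem gives the convergence of $\mathbb G_n$.

Given its training sample, the contribution of one fold to $\sqrt n(\nu_n-\bar\nu_n)-\mathbb G_n$ is a sum of independent centered elements of $\mathbb H$. Its squared norm has conditional expectation at most $C\|\hat Q_v-Q_1\|^2_{L^2(P_0)}$. This bound is uniformly bounded and tends to zero in probability, and the number of folds is fixed. □

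**Proof of Lemma 2:** Fix a provisional $M\ge\|\iota\|+1$. Call $\phi\in\mathcal G$ *good* if $\|\phi\|\le M$ and $L_\nu(\phi)\le\Lambda+1/2$. The constants $C$ below do not depend on $M$. Indeed, by A1, the $\epsilon$-derivatives of $L_\nu(F_\epsilon\circ\phi)$, $S_\nu(F_\epsilon\circ\phi)$ and $I_\nu(F_\epsilon\circ\phi)$ are bounded uniformly over all $\phi$, $\epsilon$ and probability measures $\nu$.

*One step.* Put $E=4\|D\|_\infty/c_0+1$. By (1) we can choose $\eta=\eta(M)$ so that, for $\|\phi\|\le M$ and $|e|\le E$, replacing $\nu_0$ with $\nu$ changes $L(F_e\circ\phi)$ by at most $1/2$, and changes $I(\phi)$ and $J(\phi,e)$ by at most $c_0/2$.

Let $\phi$ be good and let $\mathcal L(e)=L_\nu(F_e\circ\phi)$. By A3, $\|I_\nu(\phi)^{-1}\|\le2/c_0$. Also by A3, the Hessian of $\mathcal L$ is at least $c_0/2$ on the convex set $\{|e|\le E:\mathcal L(e)\le\mathcal L(0)\}$. Since $\nabla\mathcal L(0)=-S_\nu(\phi)$, Taylor's formula gives $|e|\le4|S_\nu(\phi)|/c_0<E$ on this set. By convexity it is the whole sublevel set. So there is a unique minimizer $\epsilon$, and

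$$\tfrac{c_0}2|\epsilon|\le|S_\nu(\phi)|\le C|\epsilon|,\qquad \mathcal L(0)-\mathcal L(\epsilon)\ge\tfrac{c_0}4|\epsilon|^2 .\tag{10}$$

*Cancellation between steps.* Suppose $\phi^0,\dots,\phi^{N-1}$ are good. Then $\sum_{k<N}|\epsilon^k|^2\le C$ by (10). With $I^k=I_\nu(\phi^k)$, Taylor's formula gives

$$S^k=J_\nu(\phi^k)\epsilon^k+O(|\epsilon^k|^2),\qquad S^{k+1}=S^k-I^k\epsilon^k+O(|\epsilon^k|^2),\tag{11}$$

and $I^{k+1}=I^k+O(|\epsilon^k|)$.

Set $b_0=0$ and $b_{k+1}=(I^k)^{-1}S^{k+1}$, so that $|b_{k+1}|\le C|\epsilon^k|$. Let $d_k=\epsilon^k+b_{k+1}-b_k$. For $1\le k<N$,

$$d_k=\{(I^k)^{-1}-(I^{k-1})^{-1}\}S^k+O(|\epsilon^k|^2)=O(|\epsilon^{k-1}|^2+|\epsilon^k|^2).$$

Also $|d_0|\le C$. Hence the numbers $a_k=|d_k|+|\epsilon^k|^2+|b_k|^2+|b_{k+1}|^2$ satisfy $\sum_{k<N}a_k\le C$.

*Composition.* Let $\Theta_b$ be the time-one flow of the vector field $h(q)b$. Its inverse is $\Theta_{-b}$. As a function of $(b',\epsilon,b)$, the map $\Theta_{b'}\circ F_\epsilon\circ\Theta_{-b}-\iota$ vanishes at the origin and has linear part $h\cdot(b'+\epsilon-b)$. For bounded parameters its derivatives are bounded uniformly on $\mathbb R^m$. Therefore

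$$G_k=\Theta_{b_{k+1}}\circ F_{\epsilon^k}\circ\Theta_{-b_k}\quad\text{satisfies}\quad\|G_k-\iota\|_{C^r(\mathbb R^m)}\le Ca_k .$$

The maps $\chi_k=\Theta_{b_k}\circ\phi^k$ satisfy $\chi_{k+1}=G_k\circ\chi_k$. So $\|\chi_{k+1}-\chi_k\|_\infty\le Ca_k$, and for $1\le j\le r$ the chain rule gives

$$\|\partial^j(\chi_{k+1}-\chi_k)\|_\infty\le Ca_k\big\{\|\partial^j\chi_k\|_\infty+(1+\|\chi_k\|_{C^{j-1}})^j\big\}.$$

Gronwall's inequality and induction on $j$ yield $\|\chi_k\|\le C$ for $k\le N$, and $\|\chi_{k+1}-\chi_k\|\le Ca_k$ for $k<N$. Since $\|\phi^k-\chi_k\|\le C|b_k|$, we obtain $\|\phi^N\|\le M_0$, with $M_0$ independent of $M$ and $N$.

Take $M\ge M_0$. The loss decreases at each step, so $\phi^N$ is good, and by induction all iterates are good. The sequence $\chi_k$ is Cauchy, and $b_k$ and $S^k$ tend to zero. Thus $\phi^k$ converges to a root. Finally, (2) follows from (10), (11) and the bound on $\|h\circ\phi^k\|$. □

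**Proof of Lemma 3:** Write $\phi_n^k=T^k_{\nu_n}\phi_n$ and $\phi^k=T_0^k\phi$, with scores $S_n^k$ and $S^k$. When convex functions on $\mathbb R^d$ converge pointwise to a function with a unique minimizer, their minimizers converge. By induction, $\phi_n^k\to\phi^k$ for each fixed $k$.

Choose a norm on $\mathbb R^d$ and $\theta<1$ with $\|\Gamma_0(\phi_*)\|<\theta$. By (2) there is $\delta>0$ such that, for large $n$,

$$\|\phi_n^k-\phi_*\|\le\delta\quad\text{implies}\quad|S_n^{k+1}|\le\theta|S_n^k| .$$

Given $\delta'\le\delta$, choose $k_1$ with $\|\phi^{k_1}-\phi_*\|+C|S^{k_1}|/(1-\theta)<\delta'$, where $C$ is the constant in (2). The same inequality holds for $\phi_n^{k_1}$ and $S_n^{k_1}$ when $n$ is large. By induction, all later iterates stay within $\delta'$ of $\phi_*$ and their scores contract by the factor $\theta$. Taking $\delta'=\delta$ gives the geometric bound.

For each $k<k_1$, either $S^k=0$ and $\phi^k=\phi_*$, or $S^k\ne0$ and $k_n\ne k$ for large $n$. Hence $\limsup\|\phi_n^{k_n}-\phi_*\|\le\delta'$. □

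**Proof of Lemma 4:** Write $I=I_0(\iota)$. By the implicit function theorem applied to $\partial_\epsilon L_\nu(F_\epsilon\circ\phi)=0$, the map $(\nu,\phi)\mapsto T_\nu\phi$ extends smoothly to a neighborhood of $(\nu_0,\iota)$. The same theorem gives a smooth $e(\nu)$ with $S_\nu(F_{e(\nu)})=0$ and

$$e(\nu)=(1+o(1))S_\nu(\iota)/I\qquad(\nu\to\nu_0).$$

Put $\tilde T_\nu y=T_\nu(F_{e(\nu)}+y)-F_{e(\nu)}$, so that $\tilde T_\nu0=0$.

The operator $\Pi y=-h\,dS_0(\iota)[y]/I$ is a projection onto the span of $h$. The derivative of $\tilde T_0$ at zero is $y\mapsto(y-\Pi y)+\mu\Pi y$. In the equivalent norm $|y|=\|y-\Pi y\|+\|\Pi y\|$, this derivative has norm $|\mu|$. With $\Delta=\|\nu-\nu_0\|$, smoothness gives, locally,

$$|\tilde T_\nu y-\tilde T_0y'|\le(|\mu|+C|y|+C|y'|)\,|y-y'|+C\Delta|y| .$$

Suppose $j\ge1$ and $|\mu|^j(|y|+|y'|)+j\Delta\le a$. If the constant $a$ is small, then $\prod_{k<j}(1+C\Delta+Ca|\mu|^{k-j})\le2$. Induction on $k$ then gives

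$$|\tilde T_\nu^ky|\le2|\mu|^k|y|\quad(k\le j),\qquad|\tilde T_\nu^jy-\tilde T_0^jy'|\le2|\mu|^j|y-y'|+Cj\Delta .\tag{12}$$

Let $y_j=-\mu^{-j}th/I$ and $\Upsilon_j(t)=\iota+\tilde T_0^jy_j$. Since $\tilde T_0y_{j+1}=y_j+O(t^2\mu^{-2j})$, (12) gives $\|\Upsilon_{j+1}(t)-\Upsilon_j(t)\|\le Ct^2|\mu|^{-j}$ for small $|t|$. So $\Upsilon$ exists, is continuous near zero, and has the stated expansion. The identity $T_0\Upsilon_j(t)=\Upsilon_{j+1}(\mu t)$ gives the functional equation.

Moreover, $\Upsilon(t)\in\mathcal G$ and $L_0(\Upsilon(t))\le\lim_jL_0(\iota+y_j)=\Lambda$. Thus $(\nu_0,\Upsilon(t))$ is admissible for small $|t|$. Lemma 2 now extends $\Upsilon$ to $\mathbb R$ through the functional equation, and defines $\Phi$.

For the remaining claims we may replace $(t,i_n)$ by $(\mu^{-i}t,i_n-i)$, and so assume that $|t|$ is as small as needed. Continuity of $\Phi$ at $t$ follows from Lemma 3.

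Apply (12) with $j=i_n$, $y=-e(\nu_n)h$ and $y'=y_j$. It shows that $T_{\nu_n}^{i_n}\iota\to\Upsilon(t)$, and that all earlier iterates lie within $C|t|+o(1)$ of $\iota$. In that neighborhood the absolute score increases at each step, by (2) and $|\mu|>1$. Hence $k_n\ge i_n$ for large $n$. Lemma 3, started at $T_{\nu_n}^{i_n}\iota$, completes the proof. □

**Proof of Lemma 5:** In this proof $S,I,J$ refer to $\nu_0$, and a subscript $k$ denotes evaluation at $T_0^k\phi$. By (2), $S_{k+1}/S_k\to1-\rho$. Since $S_k\to0$, we have $\rho\le2$. Suppose that $\rho=2$ and $\kappa>0$.

Put $a=\dot\Omega/I$ and $z=\Omega+aS$. Since $\dot S=-I$, we have $\dot z=\dot aS$ and $\ddot z=\ddot aS-\dot aI$. The second derivative of $z(F_\epsilon\circ\phi)$ at $\epsilon=0$ is $\ddot z-z'$. Using $S_k=J_k\epsilon_k+O(\epsilon_k^2)$, we find

$$z_{k+1}-z_k=-\tfrac12\epsilon_k^2(\dot a_k\Omega_k+z_k')+O(|\epsilon_k|^3)=-\tfrac12\epsilon_k^2(\kappa+o(1)).$$

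As $z_k\to0$, summation gives $z_k\ge c\sum_{j\ge k}S_j^2$ for some $c>0$ and all large $k$. As $S_{k+1}/S_k\to-1$, this implies $S_k^2=o(z_k)$. Also $0<z_{k+1}<z_k$.

Carry (11) one order further and substitute $\rho-1=1+(z-aS)/J$. For a functional $H$ that is smooth near the limit, this gives

$$-S_{k+1}/S_k=1+z_k/J_k+H_kS_k+O(S_k^2).$$

In particular $S_k+S_{k+1}=O(z_k|S_k|+S_k^2)$. Together with $H_{k+1}-H_k=O(|S_k|)$, this shows that $H_kS_k+H_{k+1}S_{k+1}=o(z_k)$. Taking logarithms at $k$ and $k+1$ and adding,

$$\log|S_{k+2}/S_k|=z_k/J_k+z_{k+1}/J_{k+1}+o(z_k)>0$$

for all large $k$. This contradicts $S_k\to0$. □

**Proof of Lemma 6:** *Invariance.* Each $\phi\in\mathcal G$ shifts $\beta_a$ by $\xi_ab(\phi)$ for a number $b(\phi)$. The only term of $L_0(\phi)$ that involves $p_2$ is $-E_0\{p_1p_2(\beta_1+\beta_0)\}/2$, which is therefore constant on $\mathcal G$. So $T_0,S_0,I_0,J_0$ on $\mathcal G$ do not depend on $p_2$, and neither do $\Upsilon$ and $\Phi$. We may take $p_2\equiv1/2$.

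Exchanging the arms preserves $\nu_0$ and turns $F_\epsilon$ into $F_{-\epsilon}$. Hence it turns $\Upsilon(t)$ into $\Upsilon(-t)$, and $m_{-t}=m_t$.

*Analyticity.* The functions $h$ and $\ell$ extend holomorphically to a strip about $\mathbb R^4$. By the analytic implicit function theorem, $T_0$ is analytic near each $\Upsilon(t)$. The estimate (12) with $\nu=\nu_0$ holds equally in the complexification of $\mathbb B$, so $\Upsilon_j$ converges uniformly on a complex disc. By the functional equation, $\Upsilon$ is real analytic on $\mathbb R$.

Since $S_0(\Upsilon(t))=t+O(t^2)$, this function has countably many zeros. Let $\mathcal T$ be the set of $t$ for which no $\mu^kt$, $k\in\mathbb Z$, is a zero. It is symmetric and has countable complement. By Lemma 5 and $\rho>0$, it remains to show that $\kappa(\Phi(t))>0$ whenever $\Omega(\Phi(t))=0$.

*A constant fit.* First replace $\nu_0$ by the law $\nu_\circ$ for which $Q_1$ is the constant $\bar q$ determined by $(\bar\alpha,\bar\beta)$, $p_1\equiv\bar p$ and $p_2\equiv1/2$. All functionals then depend only on $\phi(\bar q)$. With $y_a=\operatorname{expit}\beta_a$ we have $0<s_a<y_a<1$. Put

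$$v_a=y_a(1-y_a),\qquad\lambda_a=(y_a-s_a)(1-y_a),$$
$$\theta_a=1+2s_a-2y_a,\qquad\pi_a=v_a\{s_a+\bar p(1-2y_a)\}.$$

From (7) and (8),

$$S=s_0-s_1,\qquad I=2\sum_as_a(1-s_a),\qquad\Omega=2\sum_a\{s_a(1+s_a-2y_a)-2\bar pv_a\}.$$

The derivatives of the coordinates are $\dot s_a=2\xi_as_a(1-s_a)$, $\dot y_a=2\xi_av_a$, $s_a'=4s_a\lambda_a$ and $y_a'=0$. At a root, let $s_*$ be the common value of $s_1$ and $s_0$. Then

$$\Omega'=8s_*\sum_a\theta_a\lambda_a,\qquad\dot\Omega=4\sum_a\xi_a\{\theta_as_*(1-s_*)-2\pi_a\},\qquad \frac{S'}I=-\frac{\lambda_1-\lambda_0}{1-s_*}.$$

With $e=1-y_1-y_0$, these combine to

$$\frac\kappa8=s_*(\lambda_1+\lambda_0)(e+2s_*)+\frac{(\lambda_1-\lambda_0)(\pi_1-\pi_0)}{1-s_*}.\tag{13}$$

The equation $\Omega=0$ says that $\bar p(v_1+v_0)=s_*(e+s_*)$. In particular $e+s_*>0$. Writing $\Delta=y_1-y_0$ and using this equation, we obtain

$$\lambda_1-\lambda_0=\Delta(e+s_*),\qquad\pi_1-\pi_0=\Delta(\bar pe^2-s_*^2).$$

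Since $|\Delta|\le1-s_*$, the last term of (13) is at least $-s_*^2|\lambda_1-\lambda_0|\ge-s_*^2(\lambda_1+\lambda_0)$. Thus

$$\kappa\ge8s_*(\lambda_1+\lambda_0)(e+s_*)>0\qquad\text{whenever }S=\Omega=0 .$$

*Perturbation.* Conditions 1 and 2 give $\|\nu_0-\nu_\circ\|\le C\delta$. Apply Lemma 2 with $\nu_\circ$ as its center. For small $\delta$, the pair $(\nu_0,\Upsilon(t))$ is admissible when $|t|$ is small, because $L_0(\Upsilon(t))\le L_0(\iota)$. So $\|\Phi(t)\|\le M$ for all $t$, with $M$ determined by $\nu_\circ$ and $K$.

On the ball $\|\phi\|\le M$, the value $\phi(\bar q)$ lies in a compact set. Hence there is $c>0$ such that, under $\nu_\circ$, the inequality $|S|+|\Omega|\le c$ implies $\kappa\ge c$. On this ball $I$ is bounded below, and by (1) the passage from $\nu_\circ$ to $\nu_0$ changes $S$, $\Omega$ and $\kappa$ by $O(\delta)$. For small $\delta$, it follows that $\kappa>0$ wherever $S_0=\Omega=0$. □

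**Proof of Lemma 7:** For $t\in\mathcal T$ and $k\in\mathbb Z$, let $b_k=b(\Upsilon(\mu^kt))$ and $e_k=b_{k+1}-b_k$. Then $e_k$ is twice the step taken from $\Upsilon(\mu^kt)$. It is nonzero, and by (2) it decays geometrically as $k\to\pm\infty$. Define a finite signed measure and an analytic function by

$$\Xi_t=\sum_{k\in\mathbb Z}e_k\delta_{b_k},\qquad H_t(\beta)=\int\operatorname{expit}(\beta+b)\,d\Xi_t(b).$$

Summing the updates and using the symmetry between the arms gives

$$2m_t=\operatorname{expit}(\alpha+H_t(\beta))\operatorname{expit}(\beta+b_\infty)+\operatorname{expit}(\alpha+H_{-t}(\beta))\operatorname{expit}(\beta-b_\infty).\tag{14}$$

The measure $\Xi_t$ has total mass $b_\infty$ and first moment $(b_\infty^2-\sum e_k^2)/2$. These cannot both vanish, so $\Xi_t\ne0$.

Suppose $m_{t'}=m_t$ almost surely, with $t'\in\mathcal T$. By condition 1 and analyticity, the equality holds for all $(\alpha,\beta)\in\mathbb R^2$. For fixed $\beta$, (14) is a rational function of $e^\alpha$. Its poles are $-e^{-H_{\pm t}(\beta)}$, and they cannot cancel because both weights are positive. Hence

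$$(H_{t'}-H_t)(H_{t'}-H_{-t})\equiv0,$$

and by analyticity one factor vanishes identically.

The logistic density has Fourier transform $\pi w/\sinh\pi w$, which has no real zeros. So $H_t$ determines $\Xi_t$, and $\Xi_{t'}$ equals $\Xi_t$ or $\Xi_{-t}$. As $\Xi_{t'}\neq0$, some $b(\Upsilon(\mu^kt'))$ is one of the countably many atoms of $\Xi_{\pm t}$. The function $b\circ\Upsilon$ is analytic, with nonzero derivative at zero. Only countably many $t'$ are therefore possible.

For the second claim, note that

$$\operatorname{logit}s_a=\alpha_a+\beta_a-\log(1+e^{\alpha_a}+e^{\beta_a}).$$

This function has a negative definite Hessian, and its derivative in the direction $(\operatorname{expit}\beta_a,1)$ equals 1. Step $k$ moves $(\alpha_a,\beta_a)$ by $\xi_ae_k$ times that direction, and all iterates lie in a fixed compact set. So for some $c>0$ the final fit satisfies

$$\operatorname{logit}s_a\le\operatorname{logit}s+\xi_ab_\infty-c\sum_ke_k^2 .$$

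Fix a small $t_0>0$. Some $|\mu^kt|$ lies in $[t_0/|\mu|,t_0]$, where $|S_0\circ\Upsilon|$ is bounded below. By (2), $\sum e_k^2$ is bounded below uniformly in $t$. In an arm with $\xi_ab_\infty\le0$ we therefore have $E_0(s-s_a)\ge c'>0$, with $c'$ independent of $t$. Since $\Phi(t)$ is a root, $E_0s_1=E_0s_0=E_0m_t$. □
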